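# Sharp control energy of deterministic scale-free networks and Cayley trees for every number of drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum number $N_D$ of driver nodes is known exactly for deterministic scale-free networks and Cayley trees. We determine, up to constant factors, the least worst-case energy with which these networks can be controlled from $N_D+k$ drivers, for every $k\ge0$. The dynamics is given by the unweighted adjacency matrix, each driver has its own input, and the branching parameter $b$ and the control time are fixed. With $N$ nodes and $\rho=N/(k+1)$, the energy has order $\sqrt\rho\,\ln(2\rho)$ for Cayley trees. For the scale-free networks it has order $\rho^{2\theta}+N^{\theta/2}$, where $\theta=\ln b/\ln(b+1)$. We also identify all driver sets of Cayley trees, and show that some minimum sets need an energy superpolynomial in $N$.

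## 1 Introduction

Two questions arise when a network is to be controlled: which nodes must receive inputs, and how large must the inputs be? Liu et al. [1] treated the first question for generic link weights by maximum matchings, and Yuan et al. [2] treated it for given weights by eigenvalue multiplicities. Xu et al. [3] applied the latter theory to the deterministic scale-free networks (DSFNs) $D_{b,g}$ of Barabási et al. [4] and to the Cayley trees $C_{b,g}$. They obtained
$$N_D(D_{b,g})=(b-1)(b+1)^{g-1},\qquad N_D(C_{b,g})=(b-1)^g,\tag{1}$$
listed minimum driver sets, and left the control energy as an open problem. Dai [5] later studied minimum leader sets of $D_{2,g}$ and $C_{3,g}$ for Laplacian dynamics, again without energy estimates.

On the second question, Yan et al. [6] derived scaling laws in the control time. Pasqualetti et al. [7] proved general lower bounds on the energy in terms of the number of drivers, and obtained upper bounds by partitioning the network. The growth of energy with distance from the drivers was studied in [8,9]. These results do not give the order of the energy for the two families in (1), where a positive fraction of the nodes is already driven.

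Here we extend (1) to matching upper and lower bounds on the energy for every admissible number of drivers. The lower bounds hold for all placements of the drivers, and the upper bounds come from explicit placements. We also find that the list of minimum sets given in [3] for Cayley trees is incomplete. Every listed set has energy of optimal order, but some of the missing sets are far more expensive.

Section 2 sets up the problem and states the result. Sections 3 and 4 treat DSFNs and Cayley trees, and Section 5 compares them.

## 2 Exact controllability and control energy

Let $A$ be the adjacency matrix of an undirected network with $N$ nodes. For a set $S$ of nodes, consider
$$\dot x=Ax+B_Su,$$
where the columns of $B_S$ are the coordinate vectors $e_v$, $v\in S$. Write $P_S=B_SB_S^\top$. We call $S$ a *driver set* if this system is controllable. By the Popov–Belevitch–Hautus (PBH) condition, this means that no eigenvector of $A$ vanishes on $S$. The least size of a driver set is $N_D$. The values (1) will be recovered below.

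Fix a time $T>0$. The least value of $\int_0^T\|u\|^2dt$ that steers $0$ to a given unit vector, maximized over unit vectors, is the reciprocal of the smallest eigenvalue of the controllability Gramian [6,7]. It equals
$$\mathcal E(S)=\sup_{x\ne0}\frac{\|x\|^2}{Q_S(x)},\qquad Q_S(x)=\int_0^T\|P_Se^{tA}x\|^2dt .$$
This energy is finite exactly for driver sets, and it cannot increase when $S$ is enlarged. For $0\le k\le N-N_D$, put
$$\mathcal E_k=\min_{|S|=N_D+k}\mathcal E(S),\qquad \rho=\frac N{k+1}.$$
Norms are Euclidean. The constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $b$ and $T$.

**Theorem.** *Let $g\ge1$ and $0\le k\le N-N_D$.*

*(a) For $D_{b,g}$ with $b\ge2$ and $\theta=\ln b/\ln(b+1)$,*
$$\mathcal E_k\asymp\rho^{2\theta}+N^{\theta/2}.\tag{2}$$
*All minimum driver sets have the same energy. If $\lambda_g$ is the largest eigenvalue of $A$, then*
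$$\mathcal E_0=(1+o(1))\,\frac{720\,\lambda_g^4}{b^2(b-1)T^5}\qquad(g\to\infty).\tag{3}$$

*(b) For $C_{b,g}$ with $b\ge3$,*
$$\mathcal E_k\asymp\sqrt\rho\,\ln(2\rho).\tag{4}$$

*(c) A set is a driver set of $C_{b,g}$ if and only if it contains all nodes left uncovered by some maximum matching. This criterion also holds for arbitrary nonzero link weights. For unit weights, the maximum of $\ln\mathcal E(S)$ over minimum driver sets is $2g\ln g+O(g)$.*

We use two elementary estimates. First, let $x$ be a combination of eigenvectors with eigenvalues in $[-b,b]$. Since $|e^{t\lambda}-1-t\lambda|\lesssim\lambda^2$ in this range,
$$P_Sx=P_SAx=0\quad\Longrightarrow\quad Q_S(x)\lesssim\|A^2x\|^2.\tag{5}$$

Second, if $\|A\|\le b$, $n\ge1$ and $0\le j\le n$, then
$$\|P_SA^jx\|\le\gamma_{n,j}\Big(Q_S(x)^{1/2}+\frac{C^n}{n!}\|A^2x\|\Big),\qquad \gamma_{n,j}=\frac{(n+1)\,j!}{T^{j+1/2}}\binom nj\binom{n+j}j .\tag{6}$$
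Indeed, the orthonormal Legendre polynomial of degree $l$ on $[0,T]$ has $j$th derivative at $0$ of modulus $\sqrt{2l+1}\,T^{-j-1/2}j!\binom lj\binom{l+j}j$. By the Cauchy–Schwarz inequality, every vector polynomial $p$ of degree at most $n$ therefore satisfies $\|p^{(j)}(0)\|\le\gamma_{n,j}\|p\|_{L^2(0,T)}$. Apply this to the Taylor polynomial of degree $n$ of $P_Se^{tA}x$, whose remainder has $L^2$ norm at most $C^n\|A^2x\|/n!$.

## 3 Deterministic scale-free networks

We label the nodes by words, as in [10]. Let $[b]=\{1,\dots,b\}$. The nodes of $D_{b,g}$ are the $N=(b+1)^g$ words of length $g$ over $\{0\}\cup[b]$. For $1\le i\le g$, a link of *level* $i$ joins $w0^i$ to $ws$, for every word $w$ of length $g-i$ and every $s\in[b]^i$. Words ending in $0$ are hubs, and the others are rim nodes.

Let $K_g$ have entry $1$ at each position $(ws,w0^i)$ and $0$ elsewhere, with $K_0=0$. Then $A=K_g+K_g^\top$, $K_g^2=0$ and $\|K_g\|=\lambda_g$.

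**Reduction of the matrix.** For a word $v$ of length $g-1$, the rim nodes $va$, $a\in[b]$, form the *cluster* of $v$. They have the same neighbours, so a vector supported on a cluster and summing to zero lies in $\ker A$. For $b=2$ these zero modes appear in the spectral study [11]. By the PBH condition, every driver set contains a set $S_0$ consisting of exactly $b-1$ nodes of each cluster. Fix any such $S_0$.

Introduce the following orthonormal coordinates:

- $\phi(v)=x(v0)$ and $\psi(v)=b^{-1/2}\sum_{a\in[b]}x(va)$;
- $\chi(v)$, the coordinate along $(1,\dots,1,1-b)/\sqrt{b(b-1)}$ in the cluster of $v$, where the last entry belongs to the undriven node;
- $\zeta$, the coordinates along vectors supported on $S_0$ that sum to zero in each cluster.

Put $K=K_{g-1}$, $Z=I+K$ and $L=\sqrt b\,Z$, so that $Z^{-1}=I-K$. The definition of the links gives $K_g(va,v'0)=Z(v,v')$. Hence, along $e^{tA}x$,
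$$\dot\psi=L\phi,\quad\dot\phi=L^\top\psi,\quad\dot\chi=0,\quad\dot\zeta=0,$$
$$Q_{S_0}(x)=\int_0^T\|\alpha\psi+\beta\chi\|^2dt+T\|\zeta\|^2,\qquad\alpha=\sqrt{\tfrac{b-1}b},\quad\beta=\tfrac1{\sqrt b}.\tag{7}$$

Take a singular value decomposition of the hub-to-rim block of $K$. It splits $Z^{\pm1}$ into blocks $(1)$ and $\left(\begin{smallmatrix}1&0\\ \pm s&1\end{smallmatrix}\right)$, where $s$ runs over the singular values. Therefore
$$\lambda_g=\|L\|=\frac{\sqrt b}2\Big(\lambda_{g-1}+\sqrt{\lambda_{g-1}^2+4}\Big),\qquad\sigma_{\min}(L)=\frac b{\lambda_g}.\tag{8}$$
Since $\lambda_1=\sqrt b$ and $\sqrt b\,\lambda_{g-1}\le\lambda_g\le\sqrt b\,(\lambda_{g-1}+1)$, we have $b^{g/2}\le\lambda_g\lesssim b^{g/2}=N^{\theta/2}$.

**Energy of the minimum sets.** Expand $\phi$ in the right singular vectors of $L$, and $\psi,\chi$ in the left ones. Each singular value $\sigma$ gives a scalar system
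$$\dot\psi=\sigma\phi,\qquad\dot\phi=\sigma\psi,\qquad\dot\chi=0,$$
which contributes $q=\int_0^T(\alpha\psi+\beta\chi)^2dt$ to (7). In particular, $\mathcal E(S_0)$ does not depend on the choice of $S_0$. With $\tau=\min(1,\sigma)$, we claim that
$$\int_0^T(\tau^2\phi^2+\tau^4\psi^2)\,dt\lesssim q,\tag{9}$$
$$\phi(0)^2+\psi(0)^2+\chi^2\lesssim(1+\sigma)q+\int_0^T(\phi^2+\psi^2)\,dt.\tag{10}$$
The bound on $\chi^2$ follows directly from the definition of $q$. For the rest we distinguish two cases.

For $\sigma\le1$, write
$$\alpha\psi(t)+\beta\chi=c_0+c_1\frac{\sinh\sigma t}\sigma+c_2\frac{\cosh\sigma t-1}{\sigma^2},\tag{11}$$
where $c_0=\alpha\psi(0)+\beta\chi$, $c_1=\alpha\sigma\phi(0)$ and $c_2=\alpha\sigma^2\psi(0)$. The three functions in (11) depend continuously on $\sigma\in[0,1]$ and are linearly independent, also at $\sigma=0$, where they become $1,t,t^2/2$. Thus $q\gtrsim c_0^2+c_1^2+c_2^2$. As $\sigma|\phi(t)|+\sigma^2|\psi(t)|\lesssim|c_1|+|c_2|$, we get (9). The inverse flow is bounded on $[0,T]$, which gives (10).

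For $\sigma\ge1$, write $\psi=c_+e^{\sigma t}+c_-e^{-\sigma t}$ and $\phi=c_+e^{\sigma t}-c_-e^{-\sigma t}$. After normalization in $L^2(0,T)$, the functions $e^{\sigma t},e^{-\sigma t},1$ have a positive definite Gram matrix. This matrix is continuous in $\sigma$ and tends to $I$ as $\sigma\to\infty$. Hence
$$q\gtrsim\int_0^T(c_+^2e^{2\sigma t}+c_-^2e^{-2\sigma t})\,dt=\frac12\int_0^T(\phi^2+\psi^2)\,dt\gtrsim\frac{c_+^2+c_-^2}\sigma,$$
which proves both claims.

Define $\Theta_1=\min\big(1,(L^\top L)^{1/2}\big)$ and $\Theta_2=\min(1,LL^\top)$ as functions of symmetric matrices. Summing (9) and (10) over the singular values gives
$$\int_0^T(\|\Theta_1\phi\|^2+\|\Theta_2\psi\|^2)\,dt\lesssim Q_{S_0}(x),\tag{12}$$
$$\|x\|^2\lesssim\lambda_gQ_{S_0}(x)+\int_0^T(\|\phi\|^2+\|\psi\|^2)\,dt.\tag{13}$$
Together with (8), these show that $\mathcal E(S_0)\lesssim\lambda_g^4$. So the sets $S_0$ are exactly the minimum driver sets, in agreement with (1).

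To find the constant, let $e(\sigma)$ be the supremum of $(\phi(0)^2+\psi(0)^2+\chi^2)/q$. By (9) and (10), $e(\sigma)\lesssim\sigma+\sigma^{-4}$. As $\sigma\to0$, we have the following limits of quadratic forms in $c_0,c_1,c_2$:
$$\sigma^4\big(\phi(0)^2+\psi(0)^2+\chi^2\big)\to\frac{c_2^2}{\alpha^2\beta^2},\qquad q\to\int_0^T\big(c_0+c_1t+\tfrac12c_2t^2\big)^2dt .$$
The last form is positive definite, and its minimum over $c_0,c_1$ is $c_2^2T^5/720$. Thus $\sigma^4e(\sigma)\to720\,b^2/((b-1)T^5)$. Taking $\sigma=b/\lambda_g$ proves (3).

**Lower bound with $k$ additional drivers.** Let $S\supseteq S_0$ have $N_D+k$ elements. Since the network is bipartite, $-\lambda_g$ is an eigenvalue. A unit eigenvector for it has $Q_S\le1/(2\lambda_g)$, so $\mathcal E(S)\gtrsim N^{\theta/2}$.

For the other term we count dimensions among the slow modes, as in [7]. Take the largest integer $j$ with $(b+1)^{g-1-j}\ge k+1$. Then $j\le g-1$ and $(b+1)^j\asymp\rho$. If $j<2$, then $\rho$ is bounded and there is nothing more to prove.

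Otherwise, let $H$ be the set of words $w0^j$ of length $g-1$. If $f$ is supported on $H$, then $(Z^{-1}f)(w0s)=-f(w0^j)$ for all $s\in[b]^{j-1}$. Hence $\|Z^{-1}f\|^2\ge b^{j-1}\|f\|^2$. By the min–max principle, $L$ has at least $|H|\ge k+1$ singular values with $\sigma^2\le b^{2-j}$.

Choose $\psi$ in the span of the corresponding left singular vectors, and put $\phi=0$, $\zeta=0$, $\chi=-\alpha\psi/\beta$. The resulting $x$ is supported on rim nodes outside $S_0$, and $Ax$ is supported on hubs. Each of the $k$ additional drivers therefore contributes just one linear condition to $P_Sx=P_SAx=0$, and a nonzero solution exists. Since $\|A^2x\|\le b^{2-j}\|x\|$, estimate (5) gives
$$\mathcal E(S)\gtrsim b^{2j}\asymp\rho^{2\theta}.$$

**Placement of the additional drivers.** If $k\le1$ or $g=1$, the bound $\mathcal E(S_0)\lesssim\lambda_g^4$ suffices. Otherwise take the least $j\ge1$ with $2(b+1)^{g-1-j}\le k$. Then $j\le g-1$ and $(b+1)^j\lesssim\rho$. With $w$ ranging over words of length $g-1-j$, put
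$$H=\{w0^j\},\qquad Y=\{w1^j\},\qquad R_w=\{ws:s\in[b]^j\}.$$
Form $S$ by adding to $S_0$ the missing node of the cluster of each $v\in H$, and the hub $v0$ for each $v\in Y$. This uses at most $k$ nodes, and
$$\int_0^T(\|P_H\psi\|^2+\|P_Y\phi\|^2)\,dt\le Q_S(x).\tag{14}$$

Split $K=K'+K''$, where $K'$ contains the links of level at most $j$. Then $K'$ is a direct sum of copies of $K_j$, so $\|I-K'\|\le\kappa:=1+\lambda_j$. The nonzero columns of $K''$ are indexed by elements of $H$, and each is a sum of indicator vectors of sets $R_w$. We shall also use, for any vector $f$,
$$\|\Theta_1^{-1}f\|\le\|f\|+\|Z^{-\top}f\|,\qquad\|\Theta_2^{-1}f\|\le\|f\|+\|Z^{-\top}Z^{-1}f\|.\tag{15}$$

Given $\phi$, let $f=\phi-\sum_w\big(\sum_{v\in R_w}\phi(v)\big)e_{w1^j}$. Then $\phi-f$ is supported on $Y$ and has norm at most $b^{j/2}\|\phi\|$, so $\|f\|\le\kappa\|\phi\|$. Since $f$ sums to zero on every $R_w$, we have $K''^\top f=0$, and hence $\|Z^{-\top}f\|\le\kappa^2\|\phi\|$. Insert these bounds and (15) into
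$$\|\phi\|^2=\langle\phi,\phi-f\rangle+\langle\Theta_1\phi,\Theta_1^{-1}f\rangle .$$
The result is
$$\|\phi\|\le2\kappa^2(\|P_Y\phi\|+\|\Theta_1\phi\|).\tag{16}$$

Given $\psi$, let $f$ minimize $\|Z^{-1}f\|$ among vectors that agree with $\psi$ outside $H$. Since $\|Z^{-1}(I-P_H)\|\le\kappa$, we have $\|Z^{-1}f\|\le\kappa\|\psi\|$. Minimality gives $P_HZ^{-\top}Z^{-1}f=0$, so
$$\|Z^{-\top}Z^{-1}f\|=\|(I-P_H)Z^{-\top}Z^{-1}f\|\le\kappa^2\|\psi\|.$$
The rows of $K$ indexed by $H$ vanish. Thus $P_Hf=P_HZ^{-1}f$ and $\|f\|\le2\kappa\|\psi\|$. Splitting $\|\psi\|^2$ as we split $\|\phi\|^2$, we obtain
$$\|\psi\|\le3\kappa^2(\|P_H\psi\|+\|\Theta_2\psi\|).\tag{17}$$

Square (16) and (17), integrate over $[0,T]$, and use (12)–(14). This gives
$$\mathcal E(S)\lesssim\lambda_g+\kappa^4\lesssim N^{\theta/2}+\rho^{2\theta},$$
and completes the proof of part (a).

## 4 Cayley trees

Put $d=b-1\ge2$. In $C_{b,g}$ the root has $b$ children, every other internal node has $d$ children, and all leaves are at distance $g$ from the root. Thus $N\asymp d^g$ and $\|A\|\le b$. The *height* of a node is $g$ minus its distance from the root. We call a node even or odd according to its height, so the leaves are even.

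Every link has exactly one odd end, and all odd nodes can be matched simultaneously to children. The maximum matchings are therefore exactly the matchings that cover all odd nodes. For such a matching $\mu$, let $\mu(p)$ be the partner of the odd node $p$, and let $S_\mu$ be the set of uncovered nodes. There are $d^i+d^{i-1}$ nodes at distance $i\ge1$ from the root, so an alternating sum gives $|S_\mu|=d^g$.

We call $\mu$ *descending* if $\mu(p)$ is always a child of $p$. The sets listed in [3] are the $S_\mu$ with $\mu$ descending. There are other maximum matchings: $C_{3,2}$ has 8 descending ones and 12 more that cover the root.

**All driver sets.** Let $S$ be a driver set. By the PBH condition at eigenvalue $0$, the rows of $A$ indexed outside $S$ are independent. The even-by-odd block of $A$ has full column rank: a maximum matching selects a square submatrix whose determinant has a single nonzero term, because a forest has at most one perfect matching. We can therefore extend the even rows outside $S$ to a nonsingular square submatrix of this block. A nonzero term of its determinant is a maximum matching $\mu$ with $S_\mu\subseteq S$.

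For the converse we use a quantitative form of zero forcing [12,13]. The related correspondence between maximum matchings of trees and skew zero forcing sets, which concerns the eigenvalue $0$, is in [14].

Call a node *free* if it is odd, or if it is even and not matched to its parent. Every free node $v\notin S_\mu$ has a child $c$ such that $c$ and all children of $c$ are free. For odd $v$, take a child other than $\mu(v)$. For even $v$, take its partner. For every vector $y$,
$$y(v)=(Ay)(c)-\sum_{c'\text{ child of }c}y(c').$$
Let $\omega=\max_{0\le j\le g+1}\|P_{S_\mu}A^jx\|$. Induction on the height $i$ gives $|(A^jx)(v)|\le b^i\omega$ for free $v$ and $j\le g+1-i$.

If $v$ is not free, then its parent $p$ and its siblings are free. The expression for $(Ax)(p)$ bounds $|x(v)|$ by $b^{g+1}\omega$ plus the modulus of $x$ at the grandparent, if there is one. Working down from the root, we get
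$$\|x\|\le C^g\omega.\tag{18}$$
If $Q_{S_\mu}(x)=0$, then $\omega=0$ and so $x=0$. Hence $S_\mu$ is a driver set. Both directions of the argument apply to arbitrary nonzero link weights, which affect only the constants. This proves the criterion in part (c) and recovers $N_D=d^g$.

**The most expensive minimum sets.** From now on the weights are $1$. Combining (18) with (6) for $n=2g$ gives
$$\|x\|\le C^g\,g!\,\big(Q_{S_\mu}(x)^{1/2}+\|x\|/(2g)!\big).$$
For large $g$ the last term can be absorbed on the left. So $\mathcal E(S_\mu)\le C^g(g!)^2$ for every $\mu$.

Conversely, work down from the root and match each internal node that is still uncovered to one of its children. This gives a maximum matching for which $S_\mu$ consists of leaves. If $x$ is the coordinate vector of the root, then $P_{S_\mu}A^jx=0$ for $j<g$, so $Q_{S_\mu}(x)\le C^g/(g!)^2$. This is the distance effect discussed in [8,9]. Stirling's formula completes part (c).

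**Lower bound with $k$ additional drivers.** Let $S\supseteq S_\mu$ have $N_D+k$ elements. Take the largest integer $n$ with $d^{g-2n-1}\ge2k+1$, so that $d^{2n}\asymp\rho$. If $n\le0$, then $\rho$ is bounded, and the bound $\mathcal E(S)\ge e^{-2bT}/T$ suffices.

Suppose $n\ge1$. More than $2k$ nodes have height $2n+1$. At most one node in each group of siblings is matched to the parent, so more than $k$ of these nodes are matched to children. One of them, $r$, has no node of $S\setminus S_\mu$ in its subtree. Choose two children $p,p'$ of $\mu(r)$. Both have height $2n-1$ and are matched to children.

Define $z_p$ on the subtree of $p$ by giving it the value
$$(-d)^{-j}(1-j/n)$$
at distance $2j$ from $p$, for $0\le j<n$. Set $z_p=0$ elsewhere. Then $Az_p$ equals $1$ at $\mu(r)$, equals $(-d)^{-j}/n$ at each of the $d^{2j+1}$ descendants at distance $2j+1$, and vanishes elsewhere. With $z_{p'}$ defined in the same way,
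$$\|A(z_p-z_{p'})\|^2=2d/n.\tag{19}$$

For distinct odd nodes in the subtree of $p$, write $q'\to q$ if $\mu(q')$ is adjacent to $q$. A chain of arrows traces a walk without backtracking, and hence the unique path between its ends. Define
$$x_p(\mu(q))=\sum_{q'}(-1)^{\operatorname{dist}(q',q)/2}z_p(q'),\tag{20}$$
where the sum is over $q'=q$ and all $q'$ from which a chain leads to $q$. Set $x_p=0$ elsewhere. Grouping chains by their last arrow gives
$$(Ax_p)(q)=x_p(\mu(q))+\sum_{q''\to q}x_p(\mu(q''))=z_p(q).$$
All neighbours of the support of $x_p$ lie in the subtree of $p$, so $Ax_p=z_p$ everywhere.

Start at $p$ and repeat $n-1$ times the step "go to the partner, then to one of its children". This reaches $d^{n-1}$ nodes $q$. Every even node between $p$ and such a $q$ is matched to its parent. A chain enters each even node through its matching link, so the highest node on a chain ending at $q$ must be odd. Consequently
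$$\operatorname{dist}(q',q)\equiv\operatorname{dist}(p,q')+\operatorname{dist}(p,q)\pmod4$$
for all terms of (20), and these terms all have sign $(-1)^{n-1}$. The term $q'=p$ has modulus $1$. Thus $\|x_p\|^2\ge d^{n-1}$.

Now put $x=x_p-x_{p'}$, a difference of vectors with disjoint supports. Both $x$ and $Ax$ are supported on matched nodes in the subtree of $r$, so both vanish on $S$. By (5) and (19),
$$\mathcal E(S)\gtrsim n\,d^n\asymp\sqrt\rho\,\ln(2\rho).$$

**A uniform estimate for descending matchings.** Fix a descending $\mu$ and put $S_0=S_\mu$. The upper bound rests on the following inequality, whose constant does not depend on $g$. For every $z$ supported on odd nodes,
$$\|Az\|\lesssim\eta:=\|P_{S_0}Az\|+\|P_{S_0}A^3z\|+\|P_{S_0}A^5z\|.\tag{21}$$

For each odd $p$, choose $d-1$ of its children other than $\mu(p)$. These lie in $S_0$. On vectors $f$ supported on odd nodes, define three operators:

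- $(Ff)(p)$ is the sum of $f$ over the children of $\mu(p)$;
- $(Gf)(p)$ is the sum of $f$ over the children of the $d-1$ chosen nodes;
- $\Pi$ is the projection onto height $1$.

The sums defining $F$ and $G$ run over pairwise disjoint sets. These have sizes $d$ and $d(d-1)$ respectively, except at height $1$, where they are empty. Therefore
$$FF^\top=d(I-\Pi),\qquad GF^\top=0,\qquad\|Ff\|^2+\frac{\|Gf\|^2}{d-1}\le d\|f\|^2.\tag{22}$$

Put $U=I+F$ and $\epsilon(f)=\|P_{S_0}Af\|$. Since $(Uf)(p)=(Af)(\mu(p))$,
$$\|Af\|^2=\|Uf\|^2+\epsilon(f)^2,\qquad A^2f=U^\top Uf+O(\epsilon(f)).\tag{23}$$
Here $O(\cdot)$ denotes a vector with the indicated bound on its norm. Moreover,
$$\Pi Uf=O(\epsilon(f)),\qquad Gf+(d-1)f=O(\epsilon(f)).\tag{24}$$
The first relation holds because $Af$ takes equal values on sibling leaves. The second follows by summing $Af$ over the chosen children of each $p$.

Let $f$ be $z$ or $A^2z$, and put $w=Uf$. Both $\epsilon(f)$ and $\epsilon(A^2f)$ are at most $\eta$. Apply the second relation in (24) to $A^2f$, and use (23) and $GU^\top=G$. This gives
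$$Gw=-(d-1)U^\top w+O(\eta).$$
Since $\Pi w=O(\eta)$, we also have
$$\|U^\top w\|^2=(d+1)\|w\|^2+2\langle w,Fw\rangle+O(\eta^2).$$
Substitute these into the inequality in (22), applied to $w$, and complete the square:
$$(d-2)\|w\|^2+\|Fw+(d-1)w\|^2\lesssim\eta\|w\|+\eta^2.\tag{25}$$
For $d\ge3$ this gives $\|Uz\|\lesssim\eta$, and (21) follows from (23).

For $d=2$ the first term of (25) vanishes, and we use both choices of $f$. Put
$$w=Uz,\qquad w'=UA^2z=UU^\top w+O(\eta),\qquad\delta=(\eta\|w\|+\eta^2)^{1/2}.$$
As $\|w'\|\lesssim\|w\|+\eta$, inequality (25) says that $Uw=O(\delta)$ and $Uw'=O(\delta)$. By (22) and (24), $UF^\top w=(2I+F^\top)w+O(\eta)$. Hence
$$w'=Uw+UF^\top w+O(\eta)=(2I+F^\top)w+O(\delta),$$
$$Uw'=2Uw+UF^\top w+O(\delta)=(2I+F^\top)w+O(\delta).$$
Since $\|F\|\le\sqrt2$, it follows that $(2-\sqrt2)\|w\|\lesssim\delta$. Thus $\|w\|\lesssim\eta$, and (21) holds in this case too.

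**Placement of the additional drivers.** Take the least $h\ge0$ such that at most $k$ nodes have height greater than $h$. Then $d^h\lesssim\rho$, because for $h\ge1$ the number of nodes of height at least $h$ lies between $k+1$ and $Cd^{g-h}$. Let $S$ consist of $S_0$ and all nodes of height greater than $h$.

Split $x=x_{\rm o}+x_{\rm e}$ into its odd and even parts, and put $\Omega=\sum_{j=0}^6\|P_SA^jx\|$. The set $S_0$ contains only even nodes, and $A$ exchanges parities. Applying (21) to $z=x_{\rm o}$ and to $z=Ax_{\rm e}$ therefore gives
$$\|Ax_{\rm o}\|+\|A^2x_{\rm e}\|\lesssim\Omega.\tag{26}$$
In particular, $\|A^2x\|\lesssim\Omega$. For $j\le6$, the numbers $\gamma_{n,j}$ in (6) grow only polynomially in $n$. Summing (6) over $j\le6$ with a sufficiently large fixed $n$, we can absorb the remainder and obtain
$$\Omega^2\lesssim Q_S(x).\tag{27}$$

It remains to bound $\|x\|$ in terms of $\Omega$. Write $y_i$ for the restriction of a vector $y$ to height $i$, with $y_{-1}=y_{g+1}=0$. For $z$ supported on odd nodes and odd $i\le g$, the expression for $Az$ at height $i-1$ gives
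$$\sqrt d\,\|z_i\|\le\|(Az)_{i-1}\|+\sqrt d\,\|z_{i-2}\|.$$
Iterating and using the Cauchy–Schwarz inequality, we get $\|z_i\|\le\sqrt i\,\|Az\|$. By (26),
$$\|x_i\|+\|(Ax)_i\|\lesssim\sqrt i\,\Omega\qquad(i\text{ odd}).\tag{28}$$

Next, for $p$ of odd height $i$, solve the expression for $(Ax)(p)$ for $x(\mu(p))$. The other children of $p$ lie in $S_0$, and so does the root if it is even. Every other even node is the parent of at most $d$ nodes. Hence
$$\|x_{i-1}\|\le C\sqrt i\,\Omega+\sqrt d\,\|x_{i+1}\|.$$
We have $\|x_i\|\le\Omega$ for $i>h$, and also at an even root. Descending from these heights yields
$$\|x_i\|\lesssim\sqrt{h+1}\;d^{(h-i)/4}\,\Omega\qquad(i\le h\text{ even}).\tag{29}$$
The heights above $h$ contribute at most $\Omega^2$ to $\|x\|^2$ in total. Summing the squares of (28) and (29) over $i\le h$ and using (27), we conclude that
$$\mathcal E(S)\lesssim(h+1)^2+(h+1)d^{h/2}\lesssim\sqrt\rho\,\ln(2\rho).$$
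This proves part (b). For $k=0$ it shows that every descending matching attains the optimal order $\sqrt N\ln N$. ∎

## 5 Discussion and conclusions

Table 1 collects several consequences of the theorem.

**Table 1.** Order of the control energy for fixed $b$ and $T$, with $\theta=\ln b/\ln(b+1)$.

| Driver set | $D_{b,g}$ | $C_{b,g}$ |
|---|---|---|
| Best minimum set | $N^{2\theta}$ | $\sqrt N\ln N$ |
| Worst minimum set | $N^{2\theta}$ | $\exp(2g\ln g+O(g))$ |
| Best set of size $N_D+k$ | $\rho^{2\theta}+N^{\theta/2}$ | $\sqrt\rho\,\ln(2\rho)$ |
| All nodes | $N^{\theta/2}$ | $1$ |

The two families respond differently to additional drivers. In a Cayley tree, the optimal energy stays bounded as $g\to\infty$ exactly when $k$ is at least a fixed positive fraction of $N$. In a DSFN it never stays bounded, because of the eigenvalue $-\lambda_g$. However, on the order of $N^{3/4}$ additional drivers are necessary and sufficient to come within a constant factor of driving every node. The exponent $3/4$ does not depend on $b$.

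The locations of the drivers also differ. Reference [3] observed that minimum sets favour nodes of low degree. For DSFNs this preference is compatible with energy of optimal order, since the nodes we add have degree $1$ or $b$. For Cayley trees our construction adds the nodes nearest the root, and minimum sets consisting only of leaves have superpolynomial cost.

The matching criterion for Cayley trees is independent of the link weights, but the energy laws are proved only for unit weights and a fixed control time. We have not determined their dependence on the weights, or the leading constants other than (3).
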